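# A Direct Proof that Checking Model-Faithful Acyclicity is 2ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-faithful acyclicity (MFA) is a sufficient condition for termination of the skolem chase on existential rules. Cuenca Grau et al. (2013) introduced it and showed that checking it is 2ExpTime-complete, even for predicates of bounded arity. Their lower bound rests on the hardness of query answering over weakly acyclic rules, which is transferred to MFA through several rule transformations and a chain of inclusions between acyclicity notions. In this paper, we replace all of these steps with one reduction from alternating Turing machines, given by six rule schemata. Each skolem term of a suitable shape stores an entire circular tape, and a single schema defines how such tapes are shifted. The resulting lower bound holds for constant-free, equality-free rules with predicates of arity at most two. We also include a proof of the upper bound for arbitrary rules.

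## 1. Introduction

The *chase* completes a set of facts so that it satisfies a set of existential rules, and it invents new terms to witness the existential quantifiers. When the process stops, its result can be used to answer conjunctive queries. The process need not stop, however, so one looks for decidable conditions that guarantee termination.

### 1.1 Acyclicity Notions and Their Complexity

Conditions such as *weak acyclicity* (Fagin, Kolaitis, Miller, & Popa, 2005) and *super-weak acyclicity* (Marnette, 2009) inspect a graph extracted from the rules. *Model-faithful acyclicity* (MFA), due to Cuenca Grau, Horrocks, Krötzsch, Kupke, Magka, Motik, and Wang (2013), instead watches the chase for a function symbol nested inside itself. The main complexity result of that work, its Theorem 8, says that checking MFA w.r.t. an instance is in 2ExpTime and that checking universal MFA is 2ExpTime-hard, even if the arity of predicates is bounded.[^1]

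The upper bound is a counting argument. The lower bound has three layers.

1. Query answering over weakly acyclic rules is 2ExpTime-hard (Calì, Gottlob, & Pieris, 2010). To prove this, one generates doubly exponentially many terms, orders them lexicographically, and simulates a deterministic machine on the resulting grid of time points and tape cells.
2. The query is turned into a rule, constants are eliminated, the instance is turned into a rule, and every predicate receives an extra argument.
3. A rule is added that restarts the computation on acceptance. Its correctness (Lemma 7 of Cuenca Grau et al.) is shown by comparing two chase sequences and by using the inclusions from weak acyclicity through super-weak and model-summarising acyclicity to MFA.

The later work known to us follows the same route. For example, Zhang, Zhang, and You (2015) and Hanisch and Krötzsch (2024) extend the construction of long linear orders, and Carral and Urbani (2020) obtain their lower bound from the one for MFA.

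[^1]: The introduction of that paper mentions ExpTime for bounded arity. We follow the statement of its Theorem 8.

### 1.2 Our Contributions

We prove the theorem without any of these layers, and we obtain the lower bound for predicates of arity at most two. The proof rests on two observations.

First, pairing terms $n$ times produces all words of length $2^n$. Rather than ordering these words and using them as addresses, we use them as the tapes of an alternating machine. On a circular tape read from the head, every move is a shift by one letter, and a word is shifted by shifting its two halves. Thus, we need no order, no grid, and no rules that copy the unchanged cells.

Second, universal MFA is tested on the *critical instance*, in which every rule body has a match. One rule can therefore both start the computation and restart it on acceptance. The spurious facts caused by the critical instance do no harm, which we verify by writing down a model.

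Apart from the correctness of the skolem chase, the only result we import is the textbook theorem that alternating exponential space captures 2ExpTime (Chandra, Kozen, & Stockmeyer, 1981).

Several ingredients are not new. The pairing rule is that of Calì et al. (2010), and Koch (2005) used nested pairs to encode exponentially long tapes in lower bounds for query languages. The shift relation is the edge relation of the graphs of de Bruijn (1946), and describing alternating acceptance by Horn rules is classical (Shapiro, 1984). Restarting on acceptance is the idea of Lemma 7 of Cuenca Grau et al. (2013), and of the looping operator of Calautti, Gottlob, and Pieris (2015). Our Lemma 3 and our upper bound adapt Propositions 5 and 6 of Cuenca Grau et al., and we prove them in full. Our contribution is the reduction in Sections 3.2 and 3.3.

## 2. Preliminaries

This section fixes our notation for rules and machines.

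### 2.1 Rules and the Skolem Chase

An *instance* is a finite set of function-free facts. A *rule* is a function-free implication

$$\varphi(\vec x,\vec z)\to\exists\vec y.\,\psi(\vec x,\vec y), \tag{1}$$

where the *body* $\varphi$ and the *head* $\psi$ are nonempty conjunctions of atoms, $\vec x$ lists the variables that they share, and each variable of $\vec y$ occurs in $\psi$. As in the work of Cuenca Grau et al. (2013), rules may contain constants, and heads may contain the equality predicate $\approx$. To *skolemise* (1), one replaces each $y\in\vec y$ with $f(\vec x)$, where $f$ is a function symbol private to $y$ and the rule. A term *occurs* in a set of facts if it is a subterm of an argument of one of them.

Let $I$ be an instance and $\Sigma$ a finite set of rules. The *chase* $\mathsf{ch}(I,\Sigma)$ is the union of the sets $I^0=I,I^1,I^2,\dots$, where $I^{k+1}$ is obtained from $I^k$ by adding $\psi\sigma$ for each skolemised rule $\varphi\to\psi$ and each mapping $\sigma$ of its variables to terms occurring in $I^k$ such that $\varphi\sigma\subseteq I^k$. If $\approx$ occurs in $I\cup\Sigma$, it is handled by adding the rules for reflexivity, symmetry, transitivity, and replacement in each predicate argument. We use the standard fact that $I\cup\Sigma$ entails a nullary atom if and only if the atom belongs to $\mathsf{ch}(I,\Sigma)$ (Marnette, 2009; Cuenca Grau et al., 2013, Section 2).

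A set of facts $J$ is *closed* under $\Sigma$ if $\varphi\sigma\subseteq J$ implies $\psi\sigma\subseteq J$ for each skolemised rule $\varphi\to\psi$ and each $\sigma$. In the absence of equality, $\mathsf{ch}(I,\Sigma)$ is the least such set containing $I$.

The *critical instance* $I^*_\Sigma$ consists of all facts built from the predicates of $\Sigma$, the constants in its rule bodies, and a fresh constant $*$.

### 2.2 Model-Faithful Acyclicity

A term is *cyclic* if it has a subterm $f(\vec t)$ that has a proper subterm $f(\vec s)$ with the same symbol $f$.

**Definition 1** (Cuenca Grau et al., 2013). *Let $\mathsf S$ and $\mathsf D$ be fresh binary predicates, let $\mathsf C$ be a fresh nullary predicate, and let $\mathsf F_f$ be a fresh unary predicate for each skolem symbol $f$ of $\Sigma$. To obtain $\mathsf{MFA}(\Sigma)$, extend the head of each rule* (1) *of $\Sigma$ with the atoms $\mathsf F_f(y)$ and $\mathsf S(x,y)$ for all $x\in\vec x$ and $y\in\vec y$, where $f$ is the skolem symbol of $y$. Then add the following rules, the last one for each $f$:*

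$$\mathsf S(x_1,x_2)\to\mathsf D(x_1,x_2) \tag{2}$$

$$\mathsf D(x_1,x_2)\wedge\mathsf S(x_2,x_3)\to\mathsf D(x_1,x_3) \tag{3}$$

$$\mathsf F_f(x_1)\wedge\mathsf D(x_1,x_2)\wedge\mathsf F_f(x_2)\to\mathsf C \tag{4}$$

*The set $\Sigma$ is* MFA w.r.t. $I$ *if $I\cup\mathsf{MFA}(\Sigma)\not\models\mathsf C$, and it is* universally MFA *if it is MFA w.r.t. $I^*_\Sigma$.*

We skolemise $\Sigma$ and $\mathsf{MFA}(\Sigma)$ with the same symbols, so $\mathsf{ch}(I,\Sigma)\subseteq\mathsf{ch}(I,\mathsf{MFA}(\Sigma))$.

### 2.3 Alternating Turing Machines

For words $u,v$ and letters $a,b$, we define the *shift relation* by

$$u\xrightarrow{a,b}v\quad\text{if and only if}\quad ub=av.$$

For nonempty $u$, this says that $v$ is obtained by dropping the first letter $a$ of $u$ and appending $b$.

A *machine* $\mathcal M$ has a finite set of states $Q$ with an initial state $q_0$, a finite alphabet $\Gamma$ with a blank $\Box$, and finitely many instructions of two kinds. A *move* $(q,a,p,b,d)$ with $d\in\{\leftarrow,\rightarrow\}$ allows the machine, when reading $a$ in state $q$, to write $b$, enter state $p$, and move in direction $d$. A *fork* $(q,a,U)$ with $U\subseteq Q$ allows it to branch universally into the states of $U$ without touching the tape.

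The tape is circular. A *configuration* $(q,a,u)$ consists of the state, the scanned letter, and the nonempty word $u$ on the remaining cells, read rightwards from the head. The *accepting* configurations form the least set that contains $(q,a,u)$ whenever one of the following conditions holds for some $c\in\Gamma$ and some word $v$.

- (A1) There is a move $(q,a,p,b,\rightarrow)$ such that $u\xrightarrow{c,b}v$ and $(p,c,v)$ is accepting.
- (A2) There is a move $(q,a,p,b,\leftarrow)$ such that $v\xrightarrow{b,c}u$ and $(p,c,v)$ is accepting.
- (A3) There is a fork $(q,a,U)$ such that $(p,a,u)$ is accepting for each $p\in U$.

These are the ordinary moves of a Turing machine. After a move to the right, the head scans the first letter $c$ of $u$, and the written letter $b$ comes last in $v$. After a move to the left, it scans the last letter $c$ of $u$, and $b$ comes first in $v$. A fork with $U=\emptyset$ accepts at once.

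**Proposition 2.** *Given a machine $\mathcal M$ and an integer $n\ge1$ in unary, it is* 2ExpTime*-hard to decide whether the* start configuration $(q_0,\Box,\Box^{2^n})$ *is accepting.*

*Proof.* By the theorem of Chandra et al. (1981), each language in 2ExpTime is accepted by a one-tape alternating Turing machine that, on input $w$, stays within the first $2^n$ cells, where $n>|w|$ is given by a polynomial in $|w|$. Add states that first write $w$ on the blank tape and return to the first cell. The transitions of existential states become moves, and accepting states get empty forks. A universal state reading $a$ forks into one fresh state for each applicable transition, and that transition is the only move of the fresh state. Finally, bending the tape into a circle of $2^n+1$ cells does not affect any computation. $\square$

## 3. The Complexity of Checking MFA

We first relate MFA to cyclic terms in Section 3.1. We then present the reduction in Section 3.2 and prove it correct in Section 3.3. The main theorem follows in Section 3.4.

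### 3.1 Cyclic Terms

The following lemma provides one way to refute MFA and one way to establish it.

**Lemma 3.** *Let $\Sigma$ be a set of rules and let $I$ be an instance.*

1. *If a cyclic term occurs in $\mathsf{ch}(I,\mathsf{MFA}(\Sigma))$, then $\Sigma$ is not MFA w.r.t. $I$.*
2. *If $\Sigma$ and $I$ are equality-free, and some $J\supseteq I$ without cyclic terms is closed under $\Sigma$, then $\Sigma$ is MFA w.r.t. $I$.*

*Proof.* (Claim 1) The rule application that first creates a term $t=f(\vec t)$ also derives $\mathsf F_f(t)$, and it derives $\mathsf S(t_j,t)$ for each $t_j\in\vec t$. Hence, if $s=f(\vec s)$ is a proper subterm of $t$, the chase contains $\mathsf F_f(s)$, $\mathsf F_f(t)$, and a nonempty $\mathsf S$-path from $s$ to $t$. Rules (2)–(4) then derive $\mathsf C$.

(Claim 2) We may assume that $J$ does not use the fresh predicates. For each term $t=f(\vec t)$ occurring in $J$, add $\mathsf F_f(t)$, and add $\mathsf S(s,t)$ and $\mathsf D(s,t)$ for each proper subterm $s$ of $t$. The result is closed under the extended rules of $\Sigma$ and under (2) and (3). Since no term is cyclic, the body of (4) has no match. Thus, the result contains $\mathsf{ch}(I,\mathsf{MFA}(\Sigma))$, and it does not contain $\mathsf C$. $\square$

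### 3.2 Encoding a Machine

The reduction relies on the fact that shifts can be computed on halves.

**Lemma 4.** *For words $u,u',v,v'$ of equal length, $uu'\xrightarrow{a,c}vv'$ holds if and only if $u\xrightarrow{a,b}v$ and $u'\xrightarrow{b,c}v'$ hold for some letter $b$.*

*Proof.* If $ub=av$ and $u'c=bv'$, then $uu'c=ubv'=avv'$. Conversely, if $uu'c=avv'$, let $b$ be the middle letter of this word. The prefix ending at the middle gives $ub=av$, and the suffix starting there gives $u'c=bv'$. $\square$

Now fix $\mathcal M$ and $n$. We use the following predicates, with their intended meanings.

- $V_i(x)$, for $0\le i\le n$, says that $x$ is a word of length $2^i$.
- $B(x)$ says that $x$ is the blank letter.
- $L(x,y)$ and $R(x,y)$ say that $x$ is the left and the right half of $y$, respectively.
- $E_{a,b}(x,z)$ says that $x\xrightarrow{a,b}z$.
- $A_{q,a}(x)$ says that $(q,a,x)$ is accepting.

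We write $P(x,x',y)$ as an abbreviation for $L(x,y)\wedge R(x',y)$. The set $\Sigma$ consists of three groups of rules.

The first group builds words and their shifts. It contains (5) for each $0\le i<n$, and (6) for all $a,b,c\in\Gamma$.

$$V_i(x)\wedge V_i(x')\to\exists y.\,[P(x,x',y)\wedge V_{i+1}(y)] \tag{5}$$

$$P(x,x',x'')\wedge P(z,z',z'')\wedge E_{a,b}(x,z)\wedge E_{b,c}(x',z')\to E_{a,c}(x'',z'') \tag{6}$$

The second group transcribes (A1)–(A3). It contains (7) for each move $(q,a,p,b,\rightarrow)$ and each $c\in\Gamma$, (8) for each move $(q,a,p,b,\leftarrow)$ and each $c\in\Gamma$, and (9) for each fork $(q,a,U)$.

$$E_{c,b}(x,z)\wedge A_{p,c}(z)\to A_{q,a}(x) \tag{7}$$

$$E_{b,c}(z,x)\wedge A_{p,c}(z)\to A_{q,a}(x) \tag{8}$$

$$V_n(x)\wedge\bigwedge_{p\in U}A_{p,a}(x)\to A_{q,a}(x) \tag{9}$$

The third group is the single rule (10), in which $\vec y$ has one variable $y_a$ for each $a\in\Gamma$.

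$$\begin{aligned}&B(x_0)\wedge\bigwedge_{0\le i<n}P(x_i,x_i,x_{i+1})\wedge A_{q_0,\Box}(x_n)\\&\qquad\to\exists\vec y.\,\Big[B(x_0)\wedge B(y_\Box)\wedge\bigwedge_{a,b\in\Gamma}\big(V_0(y_a)\wedge E_{a,b}(y_a,y_b)\big)\Big]\end{aligned} \tag{10}$$

Intuitively, rule (10) creates a copy of the alphabet whenever the start configuration built from the blank $x_0$ is accepting. On the critical instance, it fires once regardless of $\mathcal M$. The question is whether it fires again.

The set $\Sigma$ is computable in polynomial time. It contains no constants and no equality, and all its predicates are unary or binary.

Let $f_i(x,x')$ be the skolem term for $y$ in (5). The only variable shared by the body and the head of (10) is $x_0$, so the skolem term for $y_a$ has the form $g_a(x_0)$. We define the *code* $[u]$ of each word $u$ of length $2^i$ with $0\le i\le n$ as follows:

$$[a]=g_a(*)\quad\text{for }a\in\Gamma,\qquad\quad[uu']=f_i([u],[u'])\quad\text{for }|u|=|u'|=2^i\text{ and }i<n.$$

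Distinct words have distinct codes.

### 3.3 Correctness of the Encoding

For an accepting machine, we follow the intended derivation.

**Lemma 5.** *If the start configuration is accepting, then $\Sigma$ is not universally MFA.*

*Proof.* Let $K=\mathsf{ch}(I^*_\Sigma,\Sigma)$. We show the following property $(\star)$ by induction on $i\le n$:

> for all words $u,v$ of length $2^i$, we have $V_i([u])\in K$, and $E_{a,b}([u],[v])\in K$ whenever $u\xrightarrow{a,b}v$.

Mapping all body variables of (10) to $*$ yields $B([\Box])$, $V_0([a])$, and $E_{a,b}([a],[b])$ for all $a,b\in\Gamma$. This is the base case, since letters $u,v$ satisfy $ub=av$ only if $u=a$ and $v=b$. For the step from $i$ to $i+1$, rule (5) yields $P([u],[u'],[uu'])$ and $V_{i+1}([uu'])$ for all $u,u'$ of length $2^i$. The required $E$-facts then follow by Lemma 4 and rule (6).

By $(\star)$, rules (7)–(9), and induction on (A1)–(A3), we have $A_{q,a}([u])\in K$ for each accepting configuration $(q,a,u)$ with $|u|=2^n$. In particular, $A_{q_0,\Box}([\Box^{2^n}])\in K$. Thus, mapping each $x_i$ to $[\Box^{2^i}]$ matches the body of (10), which derives $B(g_\Box(g_\Box(*)))$. This term is cyclic, so Claim 1 of Lemma 3 applies. $\square$

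For the converse, we must account for the terms that rule (5) builds directly from $*$, such as $f_0(*,[a])$. We need not determine which $E$- and $A$-facts hold for them. It suffices that no $E$-fact connects them to a code.

**Lemma 6.** *If the start configuration is not accepting, then $\Sigma$ is universally MFA.*

*Proof.* Define sets of terms $T_0,\dots,T_n$ by

$$T_0=\{*\}\cup\{[a]\mid a\in\Gamma\},\qquad T_{i+1}=\{*\}\cup\{f_i(s,s')\mid s,s'\in T_i\}.$$

None of these terms is cyclic, and the codes in $T_i$ are precisely the codes of the words of length $2^i$. Call a term of $T_0\cup\dots\cup T_n$ *junk* if it is not a code; in particular, $*$ is junk. Let $J$ consist of the following facts:[^2]

- $B(*)$, $B([\Box])$, and $V_i(t)$ for all $i\le n$ and $t\in T_i$;
- $L(*,*)$ and $R(*,*)$, as well as $L(s,f_i(s,s'))$ and $R(s',f_i(s,s'))$ for all $i<n$ and $s,s'\in T_i$;
- $E_{a,b}(s,t)$ and $A_{q,a}(t)$ for all junk terms $s,t$ and all $q,a,b$;
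- $E_{a,b}([u],[v])$ whenever $u\xrightarrow{a,b}v$, and $A_{q,a}([u])$ whenever $(q,a,u)$ is accepting.

Then $I^*_\Sigma\subseteq J$, so by Claim 2 of Lemma 3 it suffices to show that $J$ is closed under $\Sigma$. Each $E$-fact of $J$ connects two codes or two junk terms. Moreover, $P(s,s',t)$ holds in $J$ only if $s=s'=t=*$, or $t=f_i(s,s')$ with $s,s'\in T_i$. This gives the following property $(\Diamond)$:

> if $P(s,s',t)$ holds in $J$ and $s$ or $s'$ is junk, then $t$ is junk; if it holds with $s=[u]$ and $s'=[u']$, then $|u|=|u'|$ and $t=[uu']$.

We now consider a match of each rule body in $J$, and we identify variables with their values.

(Rule (5)) The head is in $J$ by the definition of $T_{i+1}$.

(Rule (6)) Assume that one of $x,x',z,z'$ is junk. By the $E$-atoms, $x$ and $z$ are both junk, or $x'$ and $z'$ are both junk. Then $x''$ and $z''$ are junk by $(\Diamond)$, so the head is in $J$. Otherwise, all four terms are codes, and the head is in $J$ by $(\Diamond)$ and Lemma 4.

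(Rules (7)–(9)) If $x$ is junk, the head is in $J$. If $x$ is a code, then so is $z$ in (7) and (8). The body then asserts condition (A1), (A2), or (A3), respectively, so the head is again in $J$.

(Rule (10)) By the atom $B(x_0)$, the term $x_0$ is $*$ or $[\Box]$. If $x_0=[\Box]$, then $(\Diamond)$ gives $x_i=[\Box^{2^i}]$ for each $i$, and the atom $A_{q_0,\Box}(x_n)$ says that the start configuration is accepting, contrary to our assumption. Hence, $x_0=*$. The head then consists of the facts $B(*)$, $B([\Box])$, $V_0([a])$, and $E_{a,b}([a],[b])$, all of which are in $J$. $\square$

[^2]: Cuenca Grau et al. (2013) assume that each rule set also has rules that put all arguments of all facts into a predicate $\top$. To accommodate these, add $\top(t)$ to $J$ for each $t\in T_0\cup\dots\cup T_n$. Nothing else changes.

### 3.4 Complexity Bounds

It remains to combine the reduction with a count of the noncyclic terms.

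**Theorem 7.** *Deciding whether a set of rules $\Sigma$ is MFA w.r.t. an instance $I$, and deciding whether $\Sigma$ is universally MFA, are both* 2ExpTime*-complete. Membership holds for arbitrary rules, with constants and equality allowed. Hardness holds even for constant-free, equality-free rules whose predicates have arity at most two.*

*Proof.* (Membership) In the universal case, let $I=I^*_\Sigma$. Compute the stages $I^0,I^1,\dots$ of $\mathsf{ch}(I,\mathsf{MFA}(\Sigma))$ until a cyclic term appears or a stage adds no fact. In the first case, $\Sigma$ is not MFA by Claim 1 of Lemma 3. In the second case, we have the entire chase, and $\Sigma$ is MFA if and only if $\mathsf C$ is absent.

Let $m\ge2$ be the size of the input, which in the universal case is $\Sigma$ alone. There are at most $m+1$ constants and at most $m$ function symbols, each of arity at most $m$. No function symbol repeats along a branch of a noncyclic term, so such a term has at most $1+m+\dots+m^m\le m^{m+1}$ symbols. The number of noncyclic terms is therefore at most

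$$N=(2m+2)^{m^{m+1}}.$$

These terms form $N^{O(m)}$ facts, which bounds both the number of stages and the size of each stage before the last. There are polynomially many rules, including those for equality, and each has $O(m)$ variables. Hence, each stage can be computed in time $N^{O(m)}$ by trying all substitutions. The total time is $N^{O(m)}=2^{2^{O(m\log m)}}$.

(Hardness) By Lemmas 5 and 6, the set $\Sigma$ of Section 3.2 is universally MFA if and only if the start configuration of $\mathcal M$ is not accepting. Since 2ExpTime is closed under complement, Proposition 2 gives hardness of universal MFA. For this $\Sigma$, the instance $I^*_\Sigma$ has just one fact per predicate, so the same reduction gives hardness of MFA w.r.t. a given instance. $\square$

## 4. Conclusions

We have given a direct proof that checking MFA is 2ExpTime-complete, with a lower bound that needs only unary and binary predicates. Storing whole tapes in terms reduces the simulation of a machine to one identity about shifts. Using one rule both to start and to restart the computation reduces the analysis of the critical instance to checking one explicit model. Neither step involves query answering or any other acyclicity notion.

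## References

Calautti, M., Gottlob, G., & Pieris, A. (2015). Chase termination for guarded existential rules. In *Proc. PODS 2015*.

Calì, A., Gottlob, G., & Pieris, A. (2010). Query answering under non-guarded rules in Datalog+/−. In *Proc. RR 2010*.

Carral, D., & Urbani, J. (2020). Checking chase termination over ontologies of existential rules with equality. In *Proc. AAAI 2020*. arXiv:1911.10981.

Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, 28(1), 114–133.

Cuenca Grau, B., Horrocks, I., Krötzsch, M., Kupke, C., Magka, D., Motik, B., & Wang, Z. (2013). Acyclicity notions for existential rules and their application to query answering in ontologies. *Journal of Artificial Intelligence Research*, 47, 741–808. arXiv:1406.4110.

de Bruijn, N. G. (1946). A combinatorial problem. *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 49, 758–764.

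Fagin, R., Kolaitis, P. G., Miller, R. J., & Popa, L. (2005). Data exchange: Semantics and query answering. *Theoretical Computer Science*, 336(1), 89–124.

Hanisch, P., & Krötzsch, M. (2024). Chase termination beyond polynomial time. In *Proc. PODS 2024*. arXiv:2403.16712.

Koch, C. (2005). On the complexity of nonrecursive XQuery and functional query languages on complex values. In *Proc. PODS 2005*. arXiv:cs/0503062.

Marnette, B. (2009). Generalized schema-mappings: From termination to tractability. In *Proc. PODS 2009*.

Shapiro, E. Y. (1984). Alternation and the computational complexity of logic programs. *Journal of Logic Programming*, 1(1), 19–33.

Zhang, H., Zhang, Y., & You, J.-H. (2015). Existential rule languages with finite chase: Complexity and expressiveness. In *Proc. AAAI 2015*. arXiv:1411.5220.
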